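\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\header}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\edge}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\rmax}{r_{\max}}
\newcommand{\EP}{\emph{EdgePush}}

\title{Edge-based Local Push without Priority Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized PageRank (PPR) measures how close each node of a graph is to a source node. On undirected weighted graphs, the \EP{} algorithm of Wang et al.\ approximates it to a prescribed $\ell_1$-error or normalized additive error. Their main result bounds the expected query time, for a source drawn from the degree distribution, by a quantity $T$ that is small when the edge weights are unbalanced. The proof obtains its data structure from Thorup's reduction of priority queues to integer sorting.

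We give an elementary, self-contained proof in the same word RAM model and with the same linear-time preprocessing. Each node keeps only a list of FIFO queues and their suffix minima. With the original thresholds, the expected time is $O(1+T/\alpha)$, where $\alpha$ is the teleport probability. This is the original bound under the original assumption that $\alpha$ is a constant. If the thresholds are lowered by a factor of less than two, the expected time is $O(1+T)$ uniformly in $\alpha$, and the cost of the data structure is a geometric series.
\end{abstract}

\section{Introduction}\label{sec:intro}

Personalized PageRank~\cite{page} assigns to a node $u$ the probability $\pi(u)$ that a random walk from a source $s$ ends at $u$, when the walk ends with probability $\alpha$ at each step. A single-source PPR (SSPPR) query asks for an estimate of the vector $\pi$. The classical local method~\cite{acl} moves probability mass from a node to all its neighbors at once, which is wasteful when most of the edges are very light.

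Wang, Wei, Gan, Yuan, Du and Wen~\cite{edgepush} introduced \EP, which moves mass along one edge at a time and gives each edge its own threshold. Their main result (Theorems~2 and~3 there) concerns undirected weighted graphs, constant $\alpha$, and a source drawn from the degree distribution. It says that the thresholds in Table~\ref{tbl} achieve the prescribed error in expected time $O(T)$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|c|c|c|}\hline
Error & Threshold $\theta(u,v)$ & Bound $T$\\\hline
$\ell_1$-error $\e$ & $\dfrac{\e\sqrt{A_{uv}}}{S}$ & $\dfrac{(1-\alpha)S^2}{\alpha\e\|A\|_1}$\\\hline
normalized additive error $\rmax$ & $\dfrac{\rmax d(v)\sqrt{A_{uv}}}{S_v}$ & $\dfrac{1-\alpha}{\alpha\rmax\|A\|_1}\displaystyle\sum_v\frac{S_v^2}{d(v)}$\\\hline
\end{tabular}
\caption{The two settings of~\cite{edgepush}. Here $A$ is the weight matrix, $\|A\|_1$ is the sum of its entries, $d(v)$ is the weighted degree, $S_v=\sum_u\sqrt{A_{uv}}$, and $S=\sum_vS_v$.}\label{tbl}
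\end{table}

\header{The difficulty in the original proof.}
Counting pushes is easy. The difficulty is to find the next edge to push, because a push into $v$ changes the pending mass on every edge out of $v$. Wang et al.\ keep a priority queue at each node and need its operations to take constant amortized time. For this they invoke Thorup's equivalence between sorting and priority queues~\cite{thorup95}.

\header{Our contributions.}
We observe that the edges can be placed in FIFO queues that stay sorted by themselves, and that searching these queues from the first one onward is cheap enough. The following statements assume an undirected weighted graph with $m$ edges, $O(m)$ preprocessing in the model of~\cite{edgepush}, and a source drawn from the degree distribution.
\begin{itemize}
\item \underline{An Elementary Implementation.} Algorithm~\ref{alg} executes \EP{} exactly, using linked lists and comparisons. No sorting takes place during a query.
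\item \underline{A Short Proof for Rounded Thresholds.} Lowering the thresholds by a factor of less than two preserves the error guarantees and gives expected time $O(1+T)$, with an absolute constant.
\item \underline{The Original Thresholds.} Without rounding, a second arrangement of the queues gives expected time $O(1+T/\alpha)$. For constant $\alpha$, this is the result of~\cite{edgepush} with nothing changed.
\end{itemize}
The two running-time arguments are independent, and either one yields the query complexity of~\cite{edgepush}. If one both forbids rounding and lets $\alpha$ tend to zero, our time bound exceeds $T$ by a factor $1/\alpha$, although the expected number of pushes is still at most $T$.

\section{Preliminaries}\label{sec:pre}

\header{Notations.}
The graph $G=(V,E)$ is undirected, with $n$ nodes, $m$ edges and positive weights $A_{uv}=A_{vu}$. It has no loops or isolated nodes. The set $\bar E$ contains both orientations $\edge{u,v}$ and $\edge{v,u}$ of each edge, and from now on ``edge'' means an element of $\bar E$. Sums over pairs $u,v$ range over $\bar E$. We write $d$ for the vector of weighted degrees, $D$ for the corresponding diagonal matrix, $P=AD^{-1}$, and $e_s$ for the indicator vector of $s$. Inequalities between vectors are entrywise.

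\header{The word RAM model.}
We adopt the conventions of~\cite{edgepush}. Every number occupies $O(1)$ words of $O(\log n)$ bits, and arithmetic is treated as exact and of unit cost. Preprocessing takes $O(m)$ time, does not depend on $s$, and is not counted in the query time. We use the bound on the word length only to radix sort the edges once during preprocessing.

\header{Single-source Personalized PageRank.}
For $\alpha\in(0,1)$, the SSPPR vector is $\pi=\Pi e_s$, where
\[
\Pi=\alpha\bigl(I-(1-\alpha)P\bigr)^{-1}=\alpha\sum_{i\ge0}(1-\alpha)^iP^i .
\]
The matrix $P$ is nonnegative, its columns sum to one, and $Pd=d$. The same three properties therefore hold for $\Pi$. All expectations below are over a source drawn from the degree distribution, that is, $\E[e_s]=d/\|A\|_1$. Hence
\begin{equation}\label{eq:mean}
\E[\pi]=\E[\Pi\pi]=d/\|A\|_1 .
\end{equation}

\header{Problem definition.}
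An estimate $\hat\pi$ has \emph{$\ell_1$-error} $\e$ if $\|\pi-\hat\pi\|_1\le\e$. It has \emph{normalized additive error} $\rmax$ if $|\pi(u)-\hat\pi(u)|\le\rmax d(u)$ for all $u$. An estimate is returned as the list of its nonzero entries.

\subsection{The \EP{} Algorithm}

\EP~\cite{edgepush} takes a positive threshold $\theta(u,v)$ for each edge. It stores the mass $Q_{uv}$ sent along each edge, initially zero. The \emph{income} of a node and the \emph{residue} of an edge are
\begin{equation}\label{eq:state}
q(v)=e_s(v)+\sum_uQ_{uv},\qquad R_{uv}=\frac{(1-\alpha)q(u)A_{uv}}{d(u)}-Q_{uv}.
\end{equation}
While some edge has $R_{uv}\ge\theta(u,v)$, the algorithm chooses any such edge and \emph{pushes} it, adding $R_{uv}$ to $Q_{uv}$ and thus to $q(v)$. When none remains, it returns $\hat\pi=\alpha q$.

\section{Related Work}\label{sec:related}

\header{EdgePush.}
The algorithm, its thresholds, and the counting of pushes by the mass they carry are due to Wang et al.~\cite{edgepush}. Their paper is the closest earlier work, and we know of no later simplification of its proof. The survey~\cite{survey} describes its place among PPR algorithms.

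\header{Node-based push.}
Writing the error as the PageRank of a residue vector goes back to Andersen, Chung and Lang~\cite{acl}. Zhang, Lofgren and Goel~\cite{zlg} use the equivalent local linear equation, and Lemma~\ref{lem:basic} is the edge version of this standard argument. Wu, Gan, Wei and Zhang~\cite{wu} divide a FIFO execution of the node-based push into rounds and compare it with power iteration. We borrow this idea for the unrounded thresholds. For recent work on the node-based push, see~\cite{weiyang,cui}.

\header{FIFO queues in place of heaps.}
Orlin et al.~\cite{orlin} speed up Dijkstra's algorithm with one list per distinct edge length, since keys enter each list in sorted order. Packet schedulers avoid sorting by grouping flows into geometric weight classes~\cite{srr,qfq}. Our first layout combines these two ideas. We add the suffix-minimum search, the second layout, and the analysis of their cost within \EP.

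\section{Edge-based Local Push with FIFO Queues}\label{sec:alg}

\header{An overview.}
We view each node as a clock and each outgoing edge as an alarm that is reset whenever it is pushed. The alarms of a node are kept in queues $F_0,F_1,\dots$, and reaching $F_j$ costs $O(j+1)$. It then suffices to make pushes from queues of large index rare.

\subsection{Clocks and Deadlines}

Define the \emph{clock} of a node, and the \emph{stamp} and \emph{period} of an edge, by
\[
x(u)=\frac{(1-\alpha)q(u)}{d(u)},\qquad y_{uv}=\frac{Q_{uv}}{A_{uv}},\qquad \tau_{uv}=\frac{\theta(u,v)}{A_{uv}} .
\]
Then $R_{uv}=A_{uv}(x(u)-y_{uv})$. An edge may therefore be pushed exactly when $x(u)$ has reached its \emph{deadline} $y_{uv}+\tau_{uv}$. We call such an edge \emph{due}. A push sets $y_{uv}$ to $x(u)$. Clocks and stamps never decrease, so $0\le y_{uv}\le x(u)$ at all times.

\subsection{Two Layouts of the Queues}

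Preprocessing sorts all edges by period with one radix sort. This gives every node $u$ a sorted list of its outgoing edges, which we arrange in one of two ways.
\begin{itemize}
\item \underline{By period.} The first edge opens $F_0$. Let $t_j$ be the period of the edge that opened $F_j$. Subsequent edges join $F_j$ until one has period at least $2t_j$, and that edge opens $F_{j+1}$. We then lower the period of every edge of $F_j$ to $t_j$. The resulting \emph{rounded thresholds} $\theta'(u,v)=t_jA_{uv}$ satisfy
\begin{equation}\label{eq:round}
\theta/2<\theta'\le\theta,\qquad\text{and}\qquad t_j\ge2^jt_0 .
\end{equation}
A pushed edge returns to the back of its own queue.
\item \underline{By count.} The thresholds are left unchanged, and the whole sorted list starts in $F_0$. An edge pushed from $F_j$ goes to the back of $F_{j+1}$. Thus $F_j$ holds the edges that have been pushed exactly $j$ times.
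\end{itemize}
In both layouts, $u$ stores the suffix minimum $M_j$, the earliest deadline in $F_j\cup F_{j+1}\cup\cdots$. An empty or not yet created queue has deadline $\infty$. The queues of a node form a doubly linked list that is extended on demand. All of this is built in $O(m)$ time, with $q$ and $y$ set to zero. After a query, we restore this state by undoing the writes of the query, which at most multiplies its cost by a constant.

\subsection{The Algorithm}

\begin{algorithm}[h]
\caption{\EP{} with FIFO queues}\label{alg}
\DontPrintSemicolon
$q(s)\gets1$;\quad $L\gets(s)$\;
\While{$L$ is not empty}{
  remove the first node $u$ of $L$;\quad $j\gets0$ \tcp*{$F_j$, $M_j$ are those of $u$}
  \While{$M_j\le x(u)$\label{ln:test}}{
    \While{$F_j$ is nonempty and its first edge $\edge{u,v}$ is due}{
      $q(v)\gets q(v)+A_{uv}(x(u)-y_{uv})$;\quad $y_{uv}\gets x(u)$\;
      move $\edge{u,v}$ to the back of $F_j$ (by period) or $F_{j+1}$ (by count)\;
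      append $v$ to $L$ unless it is already there\;
    }
    $j\gets j+1$\;
  }
  \lFor{$i=j,j-1,\dots,0$}{$M_i\gets\min\{\text{first deadline of }F_i,\ M_{i+1}\}$\label{ln:fix}}
}
\Return $\alpha q$\;
\end{algorithm}

We call one iteration of the outer loop of Algorithm~\ref{alg} a \emph{visit} to $u$. Its \emph{depth} is the largest $j$ such that it pushes an edge from $F_j$, or zero if it pushes nothing.

\begin{lemma}[Cost of the implementation]\label{lem:impl}
In either layout, a visit to $u$ pushes each due edge out of $u$ exactly once, and Algorithm~\ref{alg} is an execution of \EP{} with the thresholds of that layout. Its running time is $O(1+N+H)$, where $N$ is the number of pushes and $H$ is the sum of the depths of the visits.
\end{lemma}

\section{Theoretical Analysis}\label{sec:analysis}

This section states the guarantees. All proofs are in Appendix~\ref{app}.

\subsection{Analysis for the \EP{} Algorithm}

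Let $N_{uv}$ be the number of pushes of $\edge{u,v}$, and put
\[
b(v)=\sum_u\theta(u,v),\qquad X(u)=\frac{(1-\alpha)\pi(u)}{\alpha d(u)},\qquad \mu=\frac{1-\alpha}{\alpha\|A\|_1}.
\]
By~\eqref{eq:mean}, $\E[X(u)]=\mu$ for every node $u$.

\begin{lemma}[Error and number of pushes]\label{lem:basic}
For any positive thresholds, any source and any order of pushes, $x(u)\le X(u)$ throughout and $N_{uv}\le X(u)/\tau_{uv}$. In particular, \EP{} terminates. Its output satisfies $0\le\pi-\hat\pi\le\Pi b$.
\end{lemma}

\subsection{Settings of the Termination Threshold}

\begin{theorem}\label{thm}
Let $G$ and the model be as in Section~\ref{sec:pre}, and let $\theta$ and $T$ be given by either row of Table~\ref{tbl}. Expectations are over a source drawn from the degree distribution.
\begin{enumerate}
\item[(a)] For every source and every order of pushes, \EP{} with thresholds $\theta$ meets the error bound of that row. The expected number of pushes is at most $T$.
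\item[(b)] With the rounded thresholds $\theta'$ and the layout by period, Algorithm~\ref{alg} meets the same error bound and runs in expected time $O(1+T)$.
\item[(c)] With the thresholds $\theta$ themselves and the layout by count, Algorithm~\ref{alg} runs in expected time $O(1+T/\alpha)$, which is $O(1+T)$ for constant $\alpha$.
\end{enumerate}
The hidden constants in $O(1+T)$ in~(b) and in $O(1+T/\alpha)$ in~(c) are absolute.
\end{theorem}

Parts~(a) and~(c) are Theorems~2 and~3 of~\cite{edgepush}, where $\alpha$ is constant. The additive $1$, implicit there, pays for a query that makes no push.

\subsection{Comparison to the Original Proof}

The original proof establishes an invariant by induction over pushes. It then uses the symmetry $d(u)\pi_u(v)=d(v)\pi_v(u)$ between the PPR vectors of different sources to obtain the normalized error. Here one linear identity and the equation $\Pi d=d$ do this work.

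The main saving is the data structure. Theorem~1 of~\cite{edgepush} asserts a constant amortized cost per push for arbitrary thresholds, by supplying radix sort to Thorup's reduction. We neither use nor prove that assertion. It also needs some care: the journal form of the reduction~\cite{thorup07} assumes a per-key sorting bound for every batch size up to the capacity, whereas radix sort with $\log n$-bit digits takes $\Theta(k+n)$ time on $k$ keys. This issue does not arise in our proof, which sorts only once, on all the edges together.

\section{Conclusion}

The query complexity of \EP{} can be attained with FIFO queues and suffix minima. With thresholds rounded by a factor of less than two, the bound holds uniformly in $\alpha$. With the original thresholds, it holds for constant $\alpha$. We leave open whether an equally simple implementation removes the factor $1/\alpha$ from Theorem~\ref{thm}(c).

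\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:impl}}

In every queue, stamps and periods are both nondecreasing from front to back. For stamps, this holds because they start at zero and an edge is appended with the current clock as its stamp. Periods are equal within a queue in the layout by period. In the layout by count, $F_0$ starts sorted by period, and each queue passes its edges on in the order in which it received them. Hence every queue is sorted by deadline.

Suppose the suffix minima of $u$ are correct when a visit starts. The clock $x(u)$ is fixed during the visit, so a pushed edge does not become due again. When line~\ref{ln:test} tests $M_j$, the queues $F_j,F_{j+1},\dots$ have lost no edge and have gained no due edge. The test therefore succeeds exactly when one of them contains a due edge. So the visit pushes all due edges and stops right after the last queue that contained one. Queues beyond the final index $j$ are untouched, so line~\ref{ln:fix} restores the suffix minima.

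An edge out of $v$ can become due only when $q(v)$ increases, and then $v$ is put in $L$. Thus no edge is due when $L$ is empty. Finally, a visit costs $O(1+\text{its pushes}+\text{its depth})$, and there are at most $1+N$ visits. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}

Let $r(v)=\sum_uR_{uv}\ge0$. Summing the definition of $R_{uv}$ in~\eqref{eq:state} over $u$ gives $r=(1-\alpha)Pq-(q-e_s)$. Applying $\Pi$ yields
\[
\pi-\alpha q=\Pi r\ge0 .
\]
Hence $x(u)\le X(u)$. The stamp $y_{uv}$ starts at zero, grows by at least $\tau_{uv}$ with each push, and never exceeds $x(u)$. This gives $N_{uv}\le X(u)/\tau_{uv}$. At termination $r\le b$, so $\pi-\hat\pi\le\Pi b$. \qed

\subsection{Proof of Theorem~\ref{thm}(a)}

Substituting the thresholds of Table~\ref{tbl} gives
\begin{align}
\text{first row:}\quad&\|\Pi b\|_1=\|b\|_1=\e, &&\frac1{\tau_{uv}}=\frac{S\sqrt{A_{uv}}}{\e}, &&\sum_{u,v}\frac1{\tau_{uv}}=\frac{S^2}{\e};\label{eq:row1}\\
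\text{second row:}\quad&\Pi b=b=\rmax d, &&\frac1{\tau_{uv}}=\frac{S_v\sqrt{A_{uv}}}{\rmax d(v)}, &&\sum_{u,v}\frac1{\tau_{uv}}=\sum_v\frac{S_v^2}{\rmax d(v)}.\label{eq:row2}
\end{align}
By Lemma~\ref{lem:basic}, the first equation in each row gives the error bound, and the last gives $\E[N]\le\mu\sum_{u,v}1/\tau_{uv}=T$. \qed

\subsection{Proof of Theorem~\ref{thm}(b)}

Rounding can only decrease $b$, and by~\eqref{eq:round} it at most doubles each $1/\tau_{uv}$. So Lemma~\ref{lem:basic} gives the same error bound and $\E[N]\le2T$.

Fix a node $u$. The edges of $F_j$ have the same period and the same initial stamp, so they are always pushed in the same visits. By Lemma~\ref{lem:basic}, at most $X(u)/t_j$ visits push them. The depths of the visits to $u$ therefore sum to at most
\[
\sum_j j\,\frac{X(u)}{t_j}\le\frac{X(u)}{t_0}\sum_{j\ge0}\frac j{2^j}=\frac{2X(u)}{t_0}\le2\sum_v\frac{X(u)}{\tau_{uv}},
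\]
where the last step holds because $t_0$ is the original period of an edge out of $u$. Thus $\E[H]\le2T$, and Lemma~\ref{lem:impl} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm}(c)}

The successive pushes of an edge take it from $F_0,F_1,F_2,\dots$, so $H\le\sum_{u,v}\binom{N_{uv}}2$. By Lemma~\ref{lem:impl} and part~(a), it suffices to show that this sum has expectation at most $2T/\alpha$.

Divide the execution into rounds. Round $1$ visits $s$, and round $i+1$ visits the nodes that are in $L$ at the end of round $i$. Rounds after termination are empty. A round visits each node at most once, and so pushes each edge at most once. Let $q_i$ and $x_i$ be the incomes and clocks after $i$ rounds, with $q_0=e_s$.

An edge that is due after round $i$ is pushed in round $i+1$. Hence every edge satisfies $y_{uv}\ge x_i(u)-\tau_{uv}$ after round $i+1$. By~\eqref{eq:state}, this gives $q_{i+1}\ge e_s+(1-\alpha)Pq_i-b$. Since $\pi=\alpha e_s+(1-\alpha)P\pi$ and $\Pi b=\alpha b+(1-\alpha)P\Pi b$, induction on $i$ gives
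\begin{equation}\label{eq:decay}
\pi-\alpha q_i\le(1-\alpha)^iP^i\pi+\Pi b .
\end{equation}

Fix an edge $\edge{u,v}$ and $0\le i<N_{uv}$. At least $N_{uv}-i$ of its pushes come after round $i$. The stamps they set lie in $[x_i(u),X(u)]$ and are at least $\tau_{uv}$ apart. Therefore
\[
(N_{uv}-i-1)\,\tau_{uv}\le X(u)-x_i(u)=\frac{1-\alpha}{\alpha d(u)}(\pi-\alpha q_i)(u).
\]
Summing over $i$ and using~\eqref{eq:decay}, we obtain
\[
\binom{N_{uv}}2\tau_{uv}\le\frac{1-\alpha}{\alpha d(u)}\left(\frac{(\Pi\pi)(u)}{\alpha}+N_{uv}\,(\Pi b)(u)\right).
\]
The vector $\Pi b$ does not depend on $s$. Taking expectations with~\eqref{eq:mean} and $\E[N_{uv}]\le\mu/\tau_{uv}$ gives
\[
\E\sum_{u,v}\binom{N_{uv}}2\le\frac\mu\alpha\left(\sum_{u,v}\frac1{\tau_{uv}}+\sum_{u,v}\frac{(\Pi b)(u)}{d(u)\,\tau_{uv}^2}\right).
\]
In both settings the second sum equals the first. Under~\eqref{eq:row1}, summing over $v$ first gives $\|\Pi b\|_1S^2/\e^2=S^2/\e$. Under~\eqref{eq:row2}, summing over $u$ first gives $\sum_vS_v^2/(\rmax d(v))$. The right-hand side is therefore $2T/\alpha$. \qed

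\end{document}
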